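# A SHORT COMMON PROOF OF TWO CONVERGENCE RATE ESTIMATES FOR KACZMARZ ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Wang, and Qin proved the same convergence rate estimate for a modified randomized Kaczmarz algorithm, in expectation, and for the greedy Kaczmarz algorithm, deterministically. The estimate concerns a consistent linear system with at least two equations and no zero row, and an initial point in the row space. In this paper, we give one self-contained proof of both results with the same constants. It consists of cancelling a single term in the one-step inequality of the ordinary randomized Kaczmarz algorithm, so neither selection rule needs a residual estimate of its own. Two examples show that the contraction factors can be attained.

**Keywords.** Convergence rate; Greedy Kaczmarz algorithm; Projection; Randomized Kaczmarz algorithm; System of linear equations.

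## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rows $A_1,\dots,A_m$, and let $b\in\mathbb R^m$. We study the linear system

$$Ax=b. \tag{1.1}$$

Our standing assumptions are those of [5]: system (1.1) has a solution, no row of $A$ is zero, and $m\ge2$. The last two are implicit there, and they make the projections and constants below well defined. Our notation is as follows.

- $\mathscr I=\{1,\dots,m\}$, and $V=\operatorname{span}\{A_1^\top,\dots,A_m^\top\}$.
- $P_i$ is the orthogonal projection onto the hyperplane $H_i=\{x\in\mathbb R^n\mid A_ix=b_i\}$.
- $w_i=\|A_i\|^2$, $F=\|A\|_F^2=\sum_{i\in\mathscr I}w_i$, and $\alpha=\max_{i\in\mathscr I}(F-w_i)$.
- $\lambda$ is the least nonzero eigenvalue of $A^\top A$.
- $x^\dagger$ is the solution of (1.1) of least norm, and $f(x)=\|x-x^\dagger\|^2$.

Kaczmarz [6] proposed the iteration $x^{k+1}=P_{i_k}x^k$ with the indices taken cyclically. In 2009, Strohmer and Vershynin [8] analyzed the randomized Kaczmarz (RK) algorithm, which draws $i_k=i$ with probability $w_i/F$. For $x^0\in V$, each of its steps multiplies the expected squared error by at most $1-\lambda/F$; see [3] for matrices without full column rank. In 2018, Bai and Wu [1] introduced a greedy randomized rule, whose analysis involves the constant $\alpha$.

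In 2022, He, Wang, and Qin [5] considered the following two algorithms.

---

**Algorithm 1.1** Modified Randomized Kaczmarz (MRK) Algorithm

**Step 0:** Fix $x^0\in V$. Draw $i_0=i\in\mathscr I$ with probability $w_i/F$, and put $x^1=P_{i_0}x^0$.

**Step 1:** For $k=1,2,\dots$, draw $i_k=i\in\mathscr I\setminus\{i_{k-1}\}$ with probability $w_i/(F-w_{i_{k-1}})$, and put $x^{k+1}=P_{i_k}x^k$.

---

**Algorithm 1.2** Greedy Kaczmarz (GK) Algorithm

**Step 0:** Fix $x^0\in V$.

**Step 1:** For $k=0,1,\dots$, let $i_k$ be any index maximizing $|A_ix^k-b_i|^2/w_i$, and put $x^{k+1}=P_{i_k}x^k$.

---

Their main results [5, Theorems 3.1 and 4.2] state that, after the first step, the factor $1-\lambda/F$ improves to $1-\lambda/\alpha$. This holds in expectation for MRK and deterministically for GK.

Both estimates also appear elsewhere. In 2019, Du and Gao [2] obtained the GK estimate (see also its restatement in [10, Remark 5]). In 2021, Yaniv et al. [11, Corollary 3.5] obtained the one-step MRK estimate from a theorem on selectable sets. In 2023, Su, Han, Zeng, and Xie [9, Theorem 2.2 and Corollary 2.3] gave a short proof for a class of greedy rules that includes GK. The proofs in [5, 9, 11] all redo the RK computation for the rule at hand. They form a weighted sum of residuals over a restricted index set, complete it with the vanishing residuals, and apply an eigenvalue bound.

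In this paper, we use the RK inequality as it stands. A projection applied twice in a row does nothing the second time, so one term of that inequality can be cancelled. What remains is the estimate for MRK, and the estimate for GK follows because a minimum is at most an average. Section 2 proves the RK inequality, Section 3 deduces both theorems, and Section 4 gives examples.

The estimates are not new, and the earlier proofs are already short. Our contribution is this reduction, which replaces the separate analyses of the two rules by one subtraction. Its closest antecedent is the informal explanation in [11, Section 3] that selectable sets gain by skipping the iterations that RK wastes. Removing the holding probability of a Markov chain is a classical device, and comparisons of greedy with random selection are also well known (see, e.g., [4, 7]).

## 2. Preliminaries

We need only the standard one-step analysis of RK [3, 8], which we prove in full. It involves neither Algorithm 1.1 nor Algorithm 1.2.

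**Lemma 2.1.** *Let $x\in V$. For every $i\in\mathscr I$, we have $P_ix\in V$ and*

$$f(P_ix)=f(x)-\frac{|A_ix-b_i|^2}{w_i}. \tag{2.1}$$

*Furthermore,*

$$\sum_{i\in\mathscr I}w_if(P_ix)\le(F-\lambda)f(x). \tag{2.2}$$

*Proof.* The point $x-w_i^{-1}(A_ix-b_i)A_i^\top$ lies on $H_i$ and differs from $x$ by a normal vector of $H_i$, so it is $P_ix$. Hence $P_ix\in V$. Since $x^\dagger\in H_i$, the Pythagorean theorem gives (2.1).

Put $e=x-x^\dagger$. Multiplying (2.1) by $w_i$ and summing, we get

$$\sum_{i\in\mathscr I}w_if(P_ix)=F\|e\|^2-\|Ae\|^2.$$

As the point of $x^\dagger+\ker A$ nearest to the origin, $x^\dagger$ is orthogonal to $\ker A$, and so is $x\in V$. Thus $e$ is orthogonal to $\ker A=\ker A^\top A$. Expanding $e$ in an orthonormal eigenbasis of $A^\top A$ gives $\|Ae\|^2\ge\lambda\|e\|^2$, which proves (2.2). □

## 3. Convergence Rate of the MRK and GK Algorithms

The next theorem consists of Theorems 3.1 and 4.2 of [5].

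**Theorem 3.1.** *Assume that (1.1) is consistent, that $m\ge2$, and that $A$ has no zero row. Let $x^0\in V$. Then the iterates of Algorithm 1.1 satisfy*

$$\mathbb E\left[\|x^{k+1}-x^\dagger\|^2\right]\le\left(1-\frac{\lambda}{\alpha}\right)^k\left(1-\frac{\lambda}{F}\right)\|x^0-x^\dagger\|^2,\quad\forall k\ge0. \tag{3.1}$$

*The iterates of Algorithm 1.2 satisfy (3.1) without the expectation, however ties are broken. In particular, both sequences converge linearly to $x^\dagger$, the first in mean square.*

*Proof.* All iterates lie in $V$ by Lemma 2.1. Fix $k$ and the indices chosen before step $k$, and write $x=x^k$. Let $J=\mathscr I$ if $k=0$ and $J=\mathscr I\setminus\{i_{k-1}\}$ otherwise, and put $W=\sum_{i\in J}w_i$.

The index omitted from $J$, if there is one, satisfies $P_ix=x$. Its term in (2.2) is therefore $(F-W)f(x)$. Subtracting this from both sides and dividing by $W$ gives

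$$\sum_{i\in J}\frac{w_i}{W}f(P_ix)\le\left(1-\frac{\lambda}{W}\right)f(x). \tag{3.2}$$

For MRK, the left side is the conditional expectation of $f(x^{k+1})$. For GK, it is at least $f(x^{k+1})$, which by (2.1) is the least of the numbers $f(P_ix)$.

Put $a_k=\mathbb E[f(x^k)]$ for MRK and $a_k=f(x^k)$ for GK. Since $W=F$ for $k=0$ and $0<W\le\alpha$ for $k\ge1$, we obtain in both cases

$$a_1\le\left(1-\frac{\lambda}{F}\right)a_0,\qquad a_{k+1}\le\left(1-\frac{\lambda}{\alpha}\right)a_k,\quad\forall k\ge1. \tag{3.3}$$

It remains to check the sign of the factor before iterating. If $\operatorname{rank}A\ge2$, then $F=\operatorname{tr}(A^\top A)\ge\lambda+\|A\|_2^2\ge\lambda+w_i$ for every $i$. Hence $0\le1-\lambda/\alpha<1$, and (3.3) yields (3.1). If $\operatorname{rank}A=1$, then $\lambda=F$, so (3.3) forces $a_k=0$ for all $k\ge1$, and both sides of (3.1) vanish. □

**Remark 3.2.** The subtraction has a simple meaning. Given the previous index $j$, an RK step stays in place with probability $w_j/F$ and is otherwise an MRK step. All the expected progress of RK thus comes from the MRK step, and dividing $\lambda/F$ by $1-w_j/F$ gives $\lambda/(F-w_j)$.

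**Remark 3.3.** By (2.1), the cancelled term corresponds to the vanishing residual used in [1, 5, 9, 11], so the underlying fact is the same. The saving comes from using it after the RK inequality rather than inside its proof. In [5], a weighted residual sum is estimated four times, in (3.3), (3.5)–(3.6), (4.10), and (4.12) of that paper. The shorter route through [9] and [11] still needs one such estimate for each algorithm. Here the only residual sum is the unrestricted one of Lemma 2.1. The passage from (2.2) to (3.2) uses nothing but $P_i\circ P_i=P_i$, so it is valid for any idempotent maps satisfying (2.2).

## 4. Examples

The following exact computations show that the proof loses nothing in the worst case.

**Example 4.1.** Let $A$ be the identity matrix of order $m\ge2$, so that $\lambda=1$, $F=m$, and $\alpha=m-1$. The map $P_i$ sets the $i$th coordinate of the error to zero and leaves the others unchanged. Under MRK, a given index is avoided in steps $0,\dots,k$ with probability $(1-\frac1m)(1-\frac1{m-1})^k$. Hence (3.1) is an equality for every $x^0$ and every $k$. For GK with $x^0-x^\dagger=(1,\dots,1)^\top$, it is an equality for $k=0$ and $k=1$.

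**Example 4.2.** Let $b=0$, and let $A\in\mathbb R^{3\times2}$ have rows $(\cos\frac{i\pi}{3},\sin\frac{i\pi}{3})$, $i=1,2,3$. Then $A^\top A=\frac32I$ and $\alpha=2$, so $1-\lambda/\alpha=\frac14$. The lines $H_i$ meet pairwise at the angle $\pi/3$. Projecting a point of one line onto another therefore halves its norm. Started from a nonzero point of $H_1$, GK has $a_{k+1}=\frac14a_k>0$ for every $k$, so the factor $1-\lambda/\alpha$ in (3.3) is attained at every step.

## 5. Concluding Remark

Under the assumptions of [5], we derived both of its convergence rate estimates from the one-step inequality of the RK algorithm. Cancelling the term of the previous index gives the MRK estimate, and bounding a minimum by an average then gives the GK estimate.
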